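\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{A sharp generalization threshold for ADAM and RMSProp and an exponential sample lower bound for Nesterov acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much is now known about how ADAM, RMSProp and Nesterov's Accelerated Gradient method (NAG) reduce the training loss. Far less is known about when they generalize. We answer this question for full-batch training on smooth convex losses, where gradient descent reaches excess risk $\epsilon$ from $O(\epsilon^{-2})$ samples in any dimension.

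For each of these algorithms with fixed hyperparameters we find an explicit threshold. Below it, $O(\epsilon^{-2})$ samples suffice. Above it, $\exp(\Omega(\epsilon^{-1/3}))$ samples are necessary, even if an oracle chooses the stopping time. On $L$-smooth losses the threshold for ADAM is $\alpha L/\xi=2(1-\beta_1)/(1+\beta_1)$, under a mild condition on $\beta_2$. For NAG with step size $1/L$ it lies at momentum $1/3$.

We also show that Nesterov's original method has sample complexity $\exp(\Theta(\epsilon^{-1/2}))$. On one problem of dimension $O(n)$, and for every training set of size $n$, its excess risk is at least an absolute constant at all times after $O(\log n)$ steps, while its training loss tends to zero.
\end{abstract}

\section{Introduction}

A learning algorithm receives a sample $S=(z_1,\dots,z_n)$ and minimizes the training loss $F_S(x)=\frac1n\sum_i\ell(x,z_i)$, but it is judged by the risk $F(x)=\E_z\ell(x,z)$. In practice the minimization is done by a momentum method, such as Heavy-Ball (HB) \cite{polyak} or NAG \cite{nesterov}, or by an adaptive method, such as RMSProp \cite{rmsprop} or ADAM \cite{adam}.

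Wilson et al.\ \cite{wilson} gave examples in which adaptive methods generalize worse than non-adaptive ones. De, Mukherjee and Ullah \cite{dmu} proved convergence guarantees for RMSProp and ADAM, and asked whether such comparisons persist for other models and for full-batch training. In their experiments the test losses depended strongly on the momentum and on the shift $\xi$ in ADAM's denominator. The convergence theory has since advanced a great deal \cite{defossez,zhang}. It does not say which hyperparameters lead to a small risk when the data are reused.

Smooth convex losses are the basic test case for this question. Here some minimizers of $F_S$ can have large risk unless $n$ is proportional to the dimension \cite{ssss,feldman}, so the choice of algorithm matters. Gradient descent is safe. Replacing one example moves its $t$-th iterate by $O(t/n)$, and this \emph{uniform stability} gives the optimal excess risk $O(n^{-1/2})$ \cite{bousquet,hardt}. Stability has also been studied for stochastic momentum methods \cite{ramezani,lei} and for adaptive methods \cite{nguyen}.

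For NAG, Chen, Jin and Yu \cite{chen} proved an $O(t^2/n)$ stability bound on quadratics and conjectured it for all smooth convex losses. The conjecture would give the optimal risk in only $n^{1/4}$ steps. Attia and Koren \cite{attia}, in the work closest to ours, disproved it by showing that the sensitivity of NAG can grow exponentially in $t$. Their theorem concerns a worst-case pair of samples. It rules out one method of proof and leaves open whether NAG generalizes. Risk lower bounds for gradient descent are proved in \cite{amir,schliserman,livni}, but these rely on non-smooth losses.

\paragraph{Summary of the contributions}
\begin{itemize}
\item We locate the exact boundary between optimal and exponential sample complexity for ADAM, RMSProp, HB and NAG with fixed hyperparameters (Theorem \ref{thm:threshold}). The positive half gives a dimension-free $O(n^{-1/2})$ risk bound for ADAM with no clipping, projection or regularization. It covers $(\beta_1,\beta_2)=(0.99,0.999)$ and any fixed $\xi>0$.
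\item We prove that Nesterov's original method overfits. Its worst-case excess risk under the best stopping time is $\Theta(1/\log^2n)$, and its excess risk after $O(\log n)$ steps can stay above a constant forever (Theorem \ref{thm:nesterov}).
\item We show that tuning the step size and momentum to $n$ does not recover acceleration. In a broad range of tunings, any method that is faster than gradient descent by more than a constant factor needs exponentially many samples (Theorem \ref{thm:tuning}).
\end{itemize}
As far as we know, no earlier result excluded even the optimal rate $n^{-1/2}$ for Nesterov's method on this class.

\begin{remark}
Several ingredients come from earlier work. Penalizing nearly orthogonal directions is due to Feldman \cite{feldman}. Writing the sample into the iterate and decoding it later is used in \cite{schliserman,livni}. Switching the curvature along a moving trajectory is the mechanism of \cite{attia}. We build losses through the interpolation conditions of \cite{taylor}. Our threshold is the one given by the circle criterion of control theory (see \cite{lessard} for this viewpoint), and its continuous-time analogue for cocoercive operators appears in \cite{attouch}. The main new step is Lemma \ref{lem:lift}, which turns a single unstable planar motion into overfitting on every sample, with no loss in the smoothness constant.
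\end{remark}

\section{Notations and Pseudocodes}

Norms are Euclidean. Squares and square roots of vectors are taken coordinatewise.

\begin{definition}{\bf Smooth convex learning problem.}
A \emph{problem} consists of a distribution of examples $z$ and a loss $\ell(x,z)\ge0$ on $\R^d$, for some finite $d$. Each $\ell(\cdot,z)$ is convex and $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $\ell(0,z)\le1$. The risk $F$ has a minimizer $x_*$ with $\norm{x_*}\le1$. The \emph{excess risk} of $x$ is $F(x)-F(x_*)$.
\end{definition}

Thus the smoothness constant is normalized to $L=1$. The algorithms are run on $F_S$, where $S$ consists of $n$ independent examples.

\begin{algorithm}[H]
\caption{NAG ($\chi=1$) and HB ($\chi=0$)}\label{alg:nag}
\begin{algorithmic}[1]
\State {\bf Input:} step size $\alpha>0$, momenta $\mu_t\in[0,1)$
\State {\bf Initialize:} $p_{-1}=p_0=0$
\For{$t=0,1,\dots$}
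\State $x_t=p_t+\chi\mu_t(p_t-p_{t-1})$, \quad $g_t=\nabla F_S(x_t)$
\State $p_{t+1}=p_t+\mu_t(p_t-p_{t-1})-\alpha g_t$
\EndFor
\end{algorithmic}
\end{algorithm}

With constant momentum $\mu_t=\mu$ and $\chi=1$, the sequence $x_t$ is the NAG of \cite{dmu}. \emph{Nesterov's schedule} is $\mu_0=0$ and $\mu_t=(t-1)/(t+2)$ for $t\ge1$.

\begin{algorithm}[H]
\caption{ADAM, and RMSProp when $\beta_1=0$}\label{alg:adam}
\begin{algorithmic}[1]
\State {\bf Input:} step size $\alpha>0$, shift $\xi>0$, parameters $\beta_1,\beta_2\in[0,1)$
\State {\bf Initialize:} $x_0=m_0=v_0=0$
\For{$t=0,1,\dots$}
\State $g_t=\nabla F_S(x_t)$
\State $m_{t+1}=\beta_1m_t+(1-\beta_1)g_t$, \quad $v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2$
\State $x_{t+1}=x_t-\alpha\,\mathrm{diag}(\sqrt{v_{t+1}}+\xi)^{-1}m_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

This is the ADAM of \cite{dmu} with a constant step size. Our RMSProp has $\xi$ outside the square root.

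\begin{definition}{\bf Risk under the best stopping time.}
The \emph{outputs} at time $t$ are $x_t$ and, for Algorithm \ref{alg:nag}, also $p_t$. We set
\[
\Risk_n=\sup_{\text{problems}}\ \E_S\Big[\inf_{\text{outputs }x}F(x)-F(x_*)\Big].
\]
\end{definition}

A lower bound on $\Risk_n$ applies to every stopping rule, including rules that know $F$.

\begin{definition}{\bf Effective parameters.}
For Algorithm \ref{alg:nag} put $\eta=\alpha$, and put $\beta=\mu$ when the momentum is constant. For ADAM put $\eta=\alpha(1-\beta_1)/\xi$, $\beta=\mu_t=\beta_1$ and $\chi=0$. For constant momentum define
\[
h=\frac{\eta}{1-\beta},\qquad \Theta=h\left(\frac12+\frac{\beta^{1+\chi}}{1-\beta}\right).
\]
\end{definition}

The number $h$ is the effective step size on a small constant gradient.

\section{Generalization Guarantees and Lower Bounds for ADAM, RMSProp and NAG}

The first theorem shows that the single number $\Theta$ decides whether an algorithm generalizes.

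\begin{theorem}{\bf The generalization threshold (Proof in subsections \ref{sec:upper} and \ref{sec:fixed})}\label{thm:threshold}
Fix the hyperparameters of ADAM, RMSProp, or HB or NAG with constant momentum. There are constants $c,C,n_0>0$, depending only on these hyperparameters, for which the following hold.
\begin{enumerate}
\item[(a)] Let $\Theta<1$. For ADAM with $\beta_1>0$ assume also that $\beta_2\ge\big(\frac{1+\beta_1}{3-\beta_1}\big)^4$. Then on every problem, with $\tau=\lceil\sqrt n\rceil$,
\[
\frac1\tau\sum_{t=0}^{\tau-1}\E\,[F(x_t)-F(x_*)]\le\frac C{\sqrt n}.
\]
In particular $\Risk_n\le C/\sqrt n$.
\item[(b)] Let $\Theta>1$ and $n\ge n_0$. There is a problem of dimension at most $Cn$ on which, for every sample, $F_S(x_t)\to0$ and every output has excess risk at least $c/\log^3n$. In particular $\Risk_n\ge c/\log^3n$.\qed
\end{enumerate}
\end{theorem}

After rescaling to $L$-smooth losses, the condition $\Theta<1$ reads as follows.
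\begin{center}
\begin{tabular}{llll}
\toprule
Algorithm & Condition & Momentum $0.9$ & Momentum $0.99$\\
\midrule
RMSProp & $\alpha L/\xi<2$ & &\\
ADAM & $\alpha L/\xi<2(1-\beta_1)/(1+\beta_1)$ & $0.105$ & $0.0101$\\
HB & $\alpha L<2(1-\mu)^2/(1+\mu)$ & $0.0105$ & $0.000101$\\
NAG & $\alpha L<2(1-\mu)^2/(1-\mu+2\mu^2)$ & $0.0116$ & $0.000102$\\
\bottomrule
\end{tabular}
\end{center}
The last two columns give the rounded right-hand sides. For NAG with $\alpha=1/L$ the condition is $\mu<1/3$.

\begin{remark}
The assumption on $\beta_2$ holds for $\beta_1=0.9$, $\beta_2\ge0.68$, and for $\beta_1=0.99$, $\beta_2\ge0.97$. The threshold itself does not involve $\beta_2$. At equal effective step size ADAM and HB have the same threshold, so the adaptive preconditioner does not move it. There is no conflict with the example of \cite{wilson}, which takes $\xi=0$.
\end{remark}

Next we consider the schedule that gives NAG its optimal training rate. Here we determine the order of $\Risk_n$.

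\begin{theorem}{\bf Nesterov's method overfits (Proof in subsection \ref{sec:last})}\label{thm:nesterov}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, and run NAG with Nesterov's schedule and a step size $\alpha\in[1/n,1]$. There is a problem of dimension at most $Cn$ on which, for every sample, $F_S(x_t)\to0$ and
\begin{enumerate}
\item[(a)] every output has excess risk at least $c/\log^2n$;
\item[(b)] every output at a time $t\ge C\alpha^{-1/2}\log n$ has excess risk at least $c$.
\end{enumerate}
Moreover, for $\alpha=1$ we have $c/\log^2n\le\Risk_n\le C/\log^2n$.\qed
\end{theorem}

So with the standard step size, Nesterov's method needs $\exp(\Theta(\epsilon^{-1/2}))$ samples to guarantee excess risk $\epsilon$ in every dimension. At the time $t=n^{1/4}$ suggested by the quadratic case, its excess risk need not tend to zero at all.

Theorem \ref{thm:threshold} keeps the hyperparameters fixed as $n$ grows. One might hope to obtain both speed and generalization by tuning them to $n$. The last theorem is uniform in the hyperparameters.

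\begin{theorem}{\bf Tuning does not recover acceleration (Proof in subsection \ref{sec:last})}\label{thm:tuning}
There are absolute constants $c,C_0,n_0>0$ with the following property. Let $n\ge n_0$. Consider ADAM, RMSProp, HB or NAG with hyperparameters that are constant in $t$ and satisfy $\eta\le4$ and $\beta\le1-1/n$.
\begin{enumerate}
\item[(a)] If $h\ge C_0$, then $\Risk_n\ge c/\log^3n$.
\item[(b)] If $h\le C_0$, then for each $t\ge1$ there is a problem on which all outputs up to time $t$ have excess risk at least $c/t$.\qed
\end{enumerate}
\end{theorem}

Hence such a method needs either $\exp(\Omega(\epsilon^{-1/3}))$ samples or the $\Omega(1/\epsilon)$ steps of gradient descent. The condition $\eta\le4$ only excludes tunings for which the minimizer of $x^2/2$ is already unstable.

\begin{remark}
The lower bounds share one construction. One step writes the histogram of $S$ into the iterate. The next two steps read it and give the iterate a polynomially small push in a direction that depends on which examples were seen. Different sets of examples get nearly orthogonal directions. The loss then acts like a rotating groove, and momentum carries the iterate outward, like a bead on a spinning rod. After $O(\log n)$ turns the push has become large. Every unseen example penalizes this direction, and no training example does.
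\end{remark}

\section{Conclusion}

On smooth convex problems, the worst-case generalization of full-batch ADAM, RMSProp, HB and NAG is governed by an explicit combination of step size, momentum and shift. Crossing the threshold changes the sample complexity from optimal to exponential, and Nesterov's original method has exponential sample complexity. Other algorithms can be both accelerated and stable, for example through added regularization \cite{attia2}. Our results show that some such change is necessary.

The threshold agrees in direction with the observation of \cite{dmu} that a larger $\xi$ lowers the test loss. As a worst-case statement it does not explain their gains from $\beta_1=0.99$ on autoencoders. We leave open the boundary case $\Theta=1$, small values of $\beta_2$ in Theorem \ref{thm:threshold}(a), the exact rate above the threshold for constant momentum, and multi-pass training with mini-batches.

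\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proofs of the upper and lower bounds}

\subsection{Proving generalization below the threshold (Proof of Theorem \ref{thm:threshold}(a))}\label{sec:upper}

\begin{proof}
Constants depend only on the hyperparameters. Let $\nu=1$ if $\chi=0$ and $\nu=\beta$ if $\chi=1$. Put $k=\nu\beta/(1-\beta)$, so that $\Theta=h(\frac12+k)$. Let $\Lambda_t=\xi\,\mathrm{diag}(\sqrt{v_{t+1}}+\xi)^{-1}$ for ADAM and $\Lambda_t=I$ otherwise. The gradients have norm at most $1$, so $cI\preceq\Lambda_t\preceq I$. With $m_0=0$ and $m_{t+1}=\beta m_t+(1-\beta)g_t$, all the algorithms take the form
\[
x_{t+1}=x_t-h\Lambda_t\big(\nu m_{t+1}+(1-\nu)g_t\big).
\]
The point $\hat x_t=x_t-hkm_t$ therefore satisfies
\begin{equation}\label{eq:hat}
\hat x_{t+1}=\hat x_t-hg_t+e_t,\qquad e_t=h(I-\Lambda_t)m_{t+1}.
\end{equation}

\paragraph{The gradients are square summable.}
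Write $\norm{x}_t^2=\ip{x}{\Lambda_tx}$. For ADAM with $\beta_1>0$ we have $v_{t+1}\ge\beta_2v_t$, and hence $\norm{m_t}_t\le\beta_2^{-1/4}\norm{m_t}_{t-1}$. Substituting $g_t=(m_{t+1}-\beta m_t)/(1-\beta)$ and using Cauchy--Schwarz gives, for every $T$,
\[
\sum_{t<T}\ip{g_t}{\Lambda_tm_{t+1}}\ge b\sum_{t<T}\norm{m_{t+1}}_t^2,\qquad
b=\frac{1-\beta\beta_2^{-1/4}}{1-\beta}\ge\frac{1-\beta}{1+\beta}>\frac h2 .
\]
The last two inequalities are the assumption on $\beta_2$ and $\Theta<1$. For the other algorithms the same bound holds with $b=1>h/2$. Summing the smoothness inequality, and using $F_S\ge0$ and $F_S(0)\le1$, we get
\[
1\ge h\sum_{t<T}\Big[\nu\big(b-\tfrac h2\big)\norm{m_{t+1}}_t^2+(1-\nu)\big(1-\tfrac h2\big)\norm{g_t}_t^2\Big].
\]
It follows that $\sum_t\norm{g_t}^2\le C$. This sum dominates $\sum_t\norm{m_t}^2$ and, for ADAM, $\sum_t\norm{\sqrt{v_t}}^2$. For ADAM we have $\norm{e_t}\le C\norm{\sqrt{v_{t+1}}}\norm{m_{t+1}}$, and otherwise $e_t=0$. So $\sum_t\norm{e_t}\le C$ as well.

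\paragraph{A quadratic inequality.}
Let $W(\hat x,m)=\norm{\hat x}^2+\frac{h^2k}{1-\beta}\norm m^2$. For any vectors $\hat x,m,g$, and $x=\hat x+hkm$,
\begin{equation}\label{eq:W}
W\big(\hat x-hg,\ \beta m+(1-\beta)g\big)\le W(\hat x,m)-2h\ip xg+2h\Theta\norm g^2 .
\end{equation}
To see this, expand $\norm{\hat x-hg}^2$, and use $2\ip mg\le\norm m^2+\norm g^2$ and $\norm{\beta m+(1-\beta)g}^2\le\beta\norm m^2+(1-\beta)\norm g^2$. Note also that $\norm x^2\le CW(\hat x,m)$.

\paragraph{Upper bound on the training loss.}
Let $W_t=W(\hat x_t-x_*,m_t)$, so $W_0\le1$. By \eqref{eq:hat}, \eqref{eq:W} and convexity,
\begin{equation}\label{eq:opt}
W_{t+1}\le W_t-2h\big(F_S(x_t)-F_S(x_*)\big)+2h\norm{g_t}^2+2\norm{e_t}\sqrt{W_{t+1}} .
\end{equation}
Let $M=\max_{t\le\tau}\sqrt{W_t}$. Convexity also gives $F_S(x_t)-F_S(x_*)\ge-CM\norm{\nabla F_S(x_*)}$ for $t\le\tau$. Summing \eqref{eq:opt} yields $M^2\le C+CM(1+\tau\norm{\nabla F_S(x_*)})$. Since $\nabla F(x_*)=0$, we have $\E\norm{\nabla F_S(x_*)}\le n^{-1/2}$, and hence $\E M\le C$. Summing \eqref{eq:opt} again and taking expectations,
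\begin{equation}\label{eq:train}
\sum_{t<\tau}\big(\E F_S(x_t)-F(x_*)\big)\le C .
\end{equation}

\paragraph{Upper bound on the generalization gap.}
Let $S'$ differ from $S$ in one example. Mark its run by primes, and write $\Delta$ for the difference of the two runs. Now put $W_t=W(\Delta\hat x_t,\Delta m_t)$ and $M_t=\frac1n+\max_{j\le t}\sqrt{W_j}$.

The vector $\Delta g_t$ is within $2/n$ of $G_t=\nabla F_S(x_t)-\nabla F_S(x_t')$. Smoothness and convexity give $\ip{\Delta x_t}{G_t}\ge\norm{G_t}^2$. Therefore $\norm{\Delta g_t}\le CM_t$ and
\[
\ip{\Delta x_t}{\Delta g_t}\ge\tfrac{1+\Theta}2\norm{\Delta g_t}^2-CM_t/n .
\]
For ADAM, $\norm{\Delta e_t}\le Ca_tb_t$, where
\[
a_t=\norm{\sqrt{v_{t+1}}}+\norm{m'_{t+1}},\qquad b_t^2=\norm{\Delta m_{t+1}}^2+\norm{\Delta\sqrt{v_{t+1}}}^2 .
\]
For the other algorithms take $a_t=b_t=0$. We have shown that $\sum_ta_t^2\le C$. Jensen's inequality, and the reverse triangle inequality in each coordinate, give
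\[
b_t^2\le\sum_{j\le t}\big[(1-\beta_1)\beta_1^{t-j}+(1-\beta_2)\beta_2^{t-j}\big]\norm{\Delta g_j}^2 .
\]
So $b_t\le CM_t$ and $\sum_{j\le t}b_j^2\le2\sum_{j\le t}\norm{\Delta g_j}^2$. Applying \eqref{eq:hat} and \eqref{eq:W} to the differences,
\[
W_{t+1}\le W_t-h(1-\Theta)\norm{\Delta g_t}^2+CM_t/n+Ca_tb_tM_t .
\]
The last term is at most $\frac12h(1-\Theta)b_t^2+Ca_t^2M_t^2$. After summation the terms $b_j^2$ are absorbed by the negative terms. As $W_0=0$, we obtain
\[
M_{t+1}^2\le\frac{C(t+1)}nM_t+C\sum_{j\le t}a_j^2M_j^2 .
\]
The first term on the right is at most $\frac12M_{t+1}^2+C(t+1)^2/n^2$. The discrete Gr\"onwall inequality now gives $\norm{\Delta x_t}\le CM_t\le C(t+1)/n$.

Exchanging a training example with a fresh one \cite{bousquet} shows that $\E[F(x_t)-F_S(x_t)]\le\sup_{S,S'}\norm{\Delta x_t}$, because the loss is $1$-Lipschitz. With \eqref{eq:train}, the average excess risk is at most $C/\tau+C\tau/n\le C/\sqrt n$.
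\end{proof}

\subsection{Turning an instability into overfitting}\label{sec:lift}

In this subsection $1/n\le\eta\le\bar\eta$ for a constant $\bar\eta\ge1$, and $n$ is large in terms of $\bar\eta$. The momentum is either constant and at most $1-1/n$, or follows Nesterov's schedule. We fix a number $\kappa$ with $1/n\le\kappa\le1/(128\bar\eta)$, and for ADAM we require $\kappa\le\xi/2$. We identify $\Cx$ with $\R^2$, so that $\ip\gamma y=\mathrm{Re}(\bar\gamma y)$.

\paragraph{Responses.}
Each algorithm can be fed a prescribed input sequence in place of its gradients. We call the resulting $x_t$ the \emph{response}. The algorithms act coordinatewise, and changing the sign of an input coordinate changes the sign of its response.

The \emph{linear response} is that of Algorithm \ref{alg:nag} with parameters $\eta,\mu_t,\chi$. If all input entries are bounded by $\kappa$, then each coordinate of each increment of ADAM equals that of the linear response times a factor in $[1-\kappa/\xi,1]\subset[\frac12,1]$. For NAG we will use
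\begin{equation}\label{eq:inc}
p_{t+1}=x_t-\eta g_t,\qquad x_{t+1}-x_t=\mu_{t+1}(p_{t+1}-p_t)-\eta g_t .
\end{equation}
For Nesterov's schedule and $t\ge\max(j,1)$,
\begin{equation}\label{eq:prod}
\prod_{i=j+1}^t\mu_i=\frac{j(j+1)(j+2)}{t(t+1)(t+2)} .
\end{equation}
So in all cases a unit input at a time $j\le n+1$ produces a linear response of total variation $O(n)$.

\paragraph{The clock.}
Let $U(u)=\frac\kappa2\max(0,1-u)^2$, and let $u_t$ be the iterates $x_t$ of the algorithm on $U$. Since $U'\le0$, we have $u_{t+1}-u_t\ge\frac\eta2|U'(u_t)|$. Thus $u_t$ is nondecreasing and $U(u_t)\to0$. For constant momentum we also have $u_{t+1}-u_t\le h\kappa$. Define
\[
B(u,u')=U(u)-U(u')-U'(u')(u-u'),\qquad B_{st}=B(u_s,u_t).
\]
This equals $\frac\kappa2(u-u')^2$ when $u,u'\le1$. It does not decrease when either argument moves away from the other.

\begin{definition}{\bf Amplifier.}\label{def:amp}
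Let $1\le t_0\le n$, $T\ge t_0+2$, $0<r\le1$ and $R\ge r$, and suppose $u_T\le\frac12$. Let $\gamma_t\in\Cx$ vanish outside $t_0\le t<T$ and satisfy $|\gamma_t|\le\kappa$. Let $y_t$ be the response to $\gamma_t$, and put
\begin{align*}
\varphi_t&=-\sum_{j\ge t}\ip{\gamma_j}{y_{j+1}-y_j},\\
E_{st}&=\big|\varphi_s-\varphi_t-\ip{\gamma_t}{y_s-y_t}\big|+\tfrac12|\gamma_s-\gamma_t|^2+2\max\big(0,-\ip{\gamma_t}{y_s-\gamma_s}\big).
\end{align*}
We call $\gamma$ an \emph{amplifier} if:
\begin{enumerate}
\item[(A1)] $|\gamma_t|,|y_t|\le n^{-8}$ at the two \emph{seed times} $t_0,t_0+1$, and $\ip{\gamma_t}{y_t}\ge|\gamma_t|^2$ at all other times;
\item[(A2)] $E_{st}+n^{-5}\le\frac12B_{st}$ whenever $s\ne t$ and $\min(s,t)<T$;
\item[(A3)] $|y_t|+|\gamma_t|\le R$ for all $t$, and all outputs at times $t\ge T$ have modulus at least $r$.
\end{enumerate}
For ADAM we require this for every $y$ obtained from the linear response by multiplying the real and imaginary parts of its increments by factors in $[1-\kappa/\xi,1]$.
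\end{definition}

The first term of $E_{st}$ can be written as
\begin{equation}\label{eq:first}
\Big|\sum_{\min(s,t)\le j<\max(s,t)}\ip{\gamma_j-\gamma_t}{y_{j+1}-y_j}\Big| .
\end{equation}

\begin{lemma}\label{lem:lift}
Given an amplifier, there is a problem of dimension $O(nR^2/r^2)$ on which the following hold for every sample. Outputs at times $t<T$ have excess risk at least $\kappa/32$. Outputs at times $t\ge T$ have excess risk at least $r^2/16$. Finally, $F_S(x_t)\to0$.
\end{lemma}

\begin{proof}
Let $z$ be uniform on $\{1,\dots,2n\}$, and let $I(S)$ be the set of values that occur in $S$. Put $N=\lceil32nR^2/r^2\rceil$. By Hoeffding's inequality and a union bound, there are unit vectors $w_I\in\{\pm N^{-1/2}\}^N$, indexed by the subsets $I\subset\{1,\dots,2n\}$, with $|\ip{w_I}{w_J}|\le r/(2R)$ for $I\ne J$. We work in the space $\R\times\R^{2n}\times\Cx^N$.

\paragraph{The intended runs.}
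Let $\delta=n^{-4}$ and $\theta=1/(4\bar\eta)$, and let $\mathbf e_z$ be the standard basis of $\R^{2n}$. For a sample $S$, define inputs and their responses by
\[
g_t^S=\big(U'(u_t),\ b_t^S,\ \gamma_tw_{I(S)}\big),\qquad x_t^S=\big(u_t,\ q_t^S,\ y_tw_{I(S)}\big).
\]
Here $b^S_{t_0-1}=\frac\delta n\sum_i\mathbf e_{z_i}$, $b_t^S=\theta q_t^S$ at the seed times, and $b_t^S=0$ otherwise. The third block has the stated form, with $y_t$ independent of $S$, because all entries of all $w_I$ have the same absolute value.

We have $\norm{b_t^S}=O(\delta)$ and $\norm{q_t^S}=O(n\delta)$ for all $t$. If $z\notin I(S)$, coordinate $z$ of $q_t^S$ is always zero. If $z\in I(S)$, it is at most $-\eta\delta/(2n)$ at time $t_0$. In the next step momentum moves it further from zero, and the input $b^S_{t_0}$ moves it back by at most a fraction $2\eta\theta\le\frac12$ of its size. Hence at both seed times
\begin{equation}\label{eq:sep}
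\|q_t^S-q_t^{S'}\|\ge n^{-6}/4\qquad\text{if }I(S)\ne I(S').
\end{equation}
Assign to $x_t^S$ the value $f_t^S=U(u_t)+\varphi_t$, with $\frac\theta2\norm{q_t^S}^2$ added at the seed times.

Fix $z$. Let $\mathcal T_z$ consist of the triples $(x_t^S,g_t^S,f_t^S)$ for all $t$ and all $S$, with $b^S_{t_0-1}$ replaced by $\delta\mathbf e_z$. Add the triple $(x_*,0,0)$, where $x_*=(1,0,0)$. All gradients in $\mathcal T_z$ have norm at most $2\kappa$.

\paragraph{The interpolation inequalities.}
We claim that any two triples $(x,g,f),(x',g',f')\in\mathcal T_z$ satisfy
\begin{equation}\label{eq:interp}
Q:=f-f'-\ip{g'}{x-x'}-\tfrac12\norm{g-g'}^2\ge0 .
\end{equation}
Let them come from $(s,S)$ and $(t,S')$, and put $\sigma=\ip{w_{I(S)}}{w_{I(S')}}\in[-1,1]$. The quantity $Q$ is a sum over the three blocks. Since $U$ is convex and $\kappa$-smooth, the first block contributes at least $(1-\kappa)B_{st}\ge\frac12B_{st}$. The second contributes $O(n\delta^2)=O(n^{-7})$. The third contributes exactly
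\begin{equation}\label{eq:third}
\varphi_s-\varphi_t-\ip{\gamma_t}{y_s-y_t}-\tfrac12|\gamma_s-\gamma_t|^2+(1-\sigma)\ip{\gamma_t}{y_s-\gamma_s},
\end{equation}
which is at least $-E_{st}$. There are four cases.
\begin{itemize}
\item If $s\ne t$ and $\min(s,t)<T$, then (A2) gives $Q\ge0$.
\item If $s,t\ge T$, the second and third blocks contribute zero.
\item If $s=t<T$ is not a seed time, the second block contributes zero, and \eqref{eq:third} is nonnegative by (A1).
\item If $s=t$ is a seed time, the second block contributes $\frac12\theta(1-\theta)\|q_t^S-q_t^{S'}\|^2$. If $I(S)=I(S')$, then \eqref{eq:third} is zero. Otherwise it is at least $-4n^{-16}$, and \eqref{eq:sep} gives $Q\ge0$.
\end{itemize}
The triple $(x_*,0,0)$ behaves like a triple of time $T$ with $q=0$ and $\sigma=0$, whose clock has been moved from $u_T$ to $1$. Against a time $t<T$ this move does not decrease $B$. Against a time $t\ge T$ only the first block contributes. This proves \eqref{eq:interp}.

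\paragraph{The loss.}
Define the convex, $2\kappa$-Lipschitz function
\[
\psi_z(x)=\sup_{(x',g',f')\in\mathcal T_z}\Big\{f'+\tfrac12\norm{g'}^2+\ip{g'}{x-x'}\Big\}.
\]
It is nonnegative because of the triple $(x_*,0,0)$. For $(x,g,f)\in\mathcal T_z$, inequality \eqref{eq:interp} says that the supremum at the point $x-g$ is attained by $(x,g,f)$ itself. So $\psi_z$ is finite, $\psi_z(x-g)=f-\frac12\norm g^2$, and $g\in\partial\psi_z(x-g)$. Consequently its Moreau envelope $\Psi_z(x)=\min_{x'}\{\psi_z(x')+\frac12\norm{x-x'}^2\}$ has value $f$ and gradient $g$ at $x$.

Let $\mathcal C_z$ be the convex hull of $\{yw_I: y\in\Cx,\ |y|\le R,\ z\in I\}$. Writing $Y(x)$ for the third block of $x$, set
\[
\ell(x,z)=\min_{x'}\Big\{\psi_z(x')+\tfrac12\,\mathrm{dist}\big(Y(x'),\mathcal C_z\big)+\tfrac12\norm{x-x'}^2\Big\}.
\]
This is the Moreau envelope of a nonnegative, convex, $1$-Lipschitz function. So it has these three properties and a $1$-Lipschitz gradient. Also $\ell(\cdot,z)\ge\Psi_z$.

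Consider a triple $(x,g,f)\in\mathcal T_z$ that comes from a sample containing $z$, or the triple $(x_*,0,0)$. By (A3), $Y(x-g)\in\mathcal C_z$. The distance term has value zero and subgradient zero there, so $\ell(x,z)=f$ and $\nabla\ell(x,z)=g$. In particular $F(x_*)=0$. Averaging over the examples of $S$ gives $\nabla F_S(x_t^S)=g_t^S$. By induction, the run on $S$ is the intended run. For $t\ge T$ its training loss is $U(u_t)$, which tends to zero.

\paragraph{Lower bound on the risk.}
For $t<T$ we have $|\varphi_t|\le E_{tT}\le\frac12B_{tT}\le\frac12U(u_t)$. This shows first that $\ell(0,z)\le\frac32U(0)\le1$, so we have defined a valid problem. It shows next that
\[
\ell(x_t,z)\ge\Psi_z(x_t)=f_t^S\ge\tfrac12U(u_t)\ge\kappa/16\qquad\text{for every }z .
\]
For NAG, \eqref{eq:inc} gives $\norm{p_{t+1}-x_t}\le2\eta\kappa$. As $\Psi_z$ is $2\kappa$-Lipschitz, $\ell(p_{t+1},z)\ge\kappa/16-4\eta\kappa^2\ge\kappa/32$.

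An output $x$ at a time $t\ge T$ has $Y(x)=yw_{I(S)}$ with $|y|\ge r$. Let $z\notin I(S)$. The inner product with the unit vector $\frac y{|y|}w_{I(S)}$ is at least $r$ at $Y(x)$ and at most $r/2$ on $\mathcal C_z$. Hence $\mathrm{dist}(Y(x),\mathcal C_z)\ge r/2$ and
\[
\ell(x,z)\ge\min_{e\ge0}\big\{\tfrac12\max(0,\tfrac r2-e)+\tfrac12e^2\big\}=r^2/8 .
\]
At least half of all values $z$ lie outside $I(S)$, so $F(x)\ge r^2/16$.
\end{proof}

\subsection{Proving overfitting above the threshold (Proof of Theorem \ref{thm:threshold}(b))}\label{sec:fixed}

\begin{proof}
Constants depend only on the hyperparameters. We prescribe the sequence $p_t\in\Cx$ of Algorithm \ref{alg:nag}, and read off the input and the linear response from
\begin{equation}\label{eq:read}
\eta\gamma_t=\mu_t(p_t-p_{t-1})-(p_{t+1}-p_t),\qquad y_t=p_t+\chi\mu_t(p_t-p_{t-1}).
\end{equation}
If $p_{t-1},p_t,p_{t+1}$ form a geometric progression with non-real ratio $\zeta$, then
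\[
\frac{y_t}{\gamma_t}=H(\zeta):=h\left(\frac{\beta^{1+\chi}}{\zeta-\beta}-\frac1{\zeta-1}\right),\qquad \ip{\gamma_t}{y_t}=|\gamma_t|^2\,\mathrm{Re}\,H(\zeta).
\]
On the unit circle $\mathrm{Re}\frac1{\zeta-1}=-\frac12$. So $\mathrm{Re}\,H(\zeta)\to\Theta>1$ as $\zeta\to1$ along the circle. By continuity we can fix a non-real $\zeta$ with $|\zeta|>1$ and $\mathrm{Re}\,H(\zeta)>1$.

For a small constant $c_1$, take
\[
t_0=1,\qquad T=2+\Big\lceil\frac{9\log n}{\log|\zeta|}\Big\rceil,\qquad \kappa=\frac1{2hT},\qquad\rho=c_1T^{-3/2}.
\]
For large $n$ the standing assumptions of subsection \ref{sec:lift} hold, and $u_T\le h\kappa T=\frac12$. Set $p_t=0$ for $t\le1$ and $p_t=\rho\zeta^{t-T}$ for $2\le t\le T$. Define $\gamma_t$ by \eqref{eq:read} for $t<T$, and put $\gamma_t=0$ afterwards. Then $|\gamma_t|\le C\rho\le\kappa$.

At the seed times $\gamma_t$ and $y_t$ are $O(n^{-9})$. For $3\le t<T$ we have $y_t=H(\zeta)\gamma_t$ and $|\gamma_t|\ge c\rho|\zeta|^{t-T}$. So (A1) holds with a constant factor to spare.

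From time $T$ on there is no input. The outputs then lie on the segment $\{\rho(1+e(1-\zeta^{-1})):0\le e\le C\}$. Since $1-\zeta^{-1}$ is not real, their moduli lie between $c\rho$ and $C\rho$.

For ADAM, the allowed changes of the increments move $y_t$ by at most $C\kappa\rho\min(1,|\zeta|^{t-T})$, and $\kappa\to0$. Thus in all cases (A1) and (A3) hold, with $r$ and $R$ both of order $\rho$.

Finally, $y$ has total variation $O(\rho)$, so \eqref{eq:first} gives $E_{st}\le C\rho^2=Cc_1^2T^{-3}$. Each of the first $T$ steps of the clock has length at least $\eta\kappa/4$. Hence $B_{st}\ge\eta^2\kappa^3/32\ge cT^{-3}$ whenever $s\ne t$ and $\min(s,t)<T$. So (A2) holds for small $c_1$. Lemma \ref{lem:lift} gives excess risk at least $\min(\kappa/32,r^2/16)\ge c/\log^3n$ in dimension $O(n)$.
\end{proof}

\subsection{An amplifier whose rotation slows down}

The amplifier above turns at a fixed rate, which limits its final radius to order $T^{-3/2}$. To reach a constant radius, we let the rotation slow down as the radius grows.

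\begin{lemma}\label{lem:slow}
There are absolute constants $c,C,C_0,n_0$ with the following property. Let $n\ge n_0$ and $1/n\le\eta\le4$. Let the momentum follow Nesterov's schedule, or be constant with $\beta\le1-1/n$ and $h\ge C_0$. For ADAM, let $\xi$ be large enough in terms of $n,\eta,\beta$. Put
\[
t_0=\lceil\eta^{-1/2}\log n\rceil,\qquad K=\min\big(t_0,\ 1/(1-\mu_{t_0})\big).
\]
Then there is an amplifier with $T\le Ct_0$, $\kappa\ge c/\log^2n$ and $r\ge c(K/t_0)^{3/2}$. For Nesterov's schedule it has $R\le Cr$.
\end{lemma}

\begin{proof}
We choose small absolute constants $c_0,c_1,c_2$ in this order. Constants in $O(\cdot)$ are independent of all three. Until $c_2$ is fixed, $c$ and $C$ are independent of $c_2$. Set
\[
\lambda=\sqrt\eta,\qquad\kappa=\frac{c_1}{\eta Kt_0},\qquad a=\frac{c_2}{\eta\sqrt{Kt_0^3}} .
\]
We have $\lambda t_0\ge\log n$. For Nesterov's schedule $K\ge t_0/3$, and for constant momentum $\lambda/(1-\beta)=h/\lambda\ge C_0/2$. So for large $C_0$ and $n_0$,
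\begin{equation}\label{eq:K}
\lambda K\ge8/c_0^2 .
\end{equation}
It follows that $c/\log^2n\le\kappa\le c_1/\log n$. Also $2a\le\kappa$ once $c_2\le c_1/2$, and $a\ge c_2/(4\log^2n)$. We first treat the linear response.

\paragraph{The spiral.}
Put $\zeta=c_0+i$. Let $p_t=0$ for $t\le t_0$ and $p_{t_0+1}=n^{-10}$. For $t_0+1\le t\le T'$ define
\[
\frac1{\omega_t}=\frac1{c_0\lambda}+\sqrt{\frac{|p_t|}{\eta a}},\qquad p_{t+1}=p_te^{\zeta\omega_t},
\]
where $T'$ is the first time with $\omega_t\le2/(c_0K)$. By \eqref{eq:K}, $T'\ge t_0+2$. The definition gives
\begin{equation}\label{eq:omega}
\omega_t\le c_0\lambda\le2c_0,\qquad\omega_t^2|p_t|\le\eta a,\qquad0\le\frac1{\omega_t}-\frac1{\omega_{t-1}}\le c_0 .
\end{equation}
Therefore $\omega_{T'}\ge1/(c_0K)$, and $1-\mu_t\le1/K\le c_0\omega_t$ throughout the spiral. By \eqref{eq:K}, the final radius $\rho=|p_{T'}|$ satisfies $\frac38c_0K\le\sqrt{\rho/(\eta a)}\le c_0K$. So
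\begin{equation}\label{eq:rho}
\tfrac18c_0^2c_2(K/t_0)^{3/2}\le\rho\le c_0^2c_2(K/t_0)^{3/2}\le1 .
\end{equation}
Each step increases $\log|p_t|$ by $c_0\omega_t$. Comparing the number of steps with an integral,
\[
T'-t_0-1\le\frac1{c_0}\int_{n^{-10}}^{\rho}\Big(\frac1{c_0\lambda}+\sqrt{\frac{e}{\eta a}}\Big)\frac{de}e\le\frac{10\log n}{c_0^2\lambda}+2K\le Ct_0 .
\]

Define $\gamma_t$ by \eqref{eq:read} for $t\le T'$. At the seed times $\gamma_t$ and $y_t$ are $O(n^{-9})$. For $t_0+2\le t\le T'$, put $\phi_t=1-\omega_t/(c_0\lambda)\in[0,1]$. Then $\omega_{t-1}-\omega_t=\frac12c_0\phi_t\omega_t^2+O(\omega_t^3)$, and Taylor expansion gives
\begin{align*}
\frac{\eta\gamma_t}{p_t}&=1-e^{\zeta\omega_t}+\mu_t\big(1-e^{-\zeta\omega_{t-1}}\big)=\omega_t^2\big(\Xi_t+O(\omega_t)\big),\\
\Xi_t&=-\zeta^2+\tfrac12c_0\zeta\phi_t-\zeta\,\frac{1-\mu_t}{\omega_t}=1+O(c_0).
\end{align*}
In one step $\omega_t$, $p_t$ and $1-\mu_t$ change by factors $1+O(\omega_t)$, and $\phi_t$ changes by $O(\omega_t)$. So $\Xi_t$ changes by $O(\omega_t)$. With \eqref{eq:omega} we get $|\gamma_t|\le2a$, and consecutive inputs on the spiral differ by $O(a\omega_t)$.

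\paragraph{Switching off.}
Let $\omega=\omega_{T'}$ and $T=T'+\lceil c_0/\omega\rceil\le Ct_0$. Put $\gamma_t=\gamma_{T'}\frac{T-t}{T-T'}$ for $T'\le t\le T$, and $\gamma_t=0$ afterwards. We have $(T-T')\omega\le3c_0$, $\eta|\gamma_t|\le2\omega^2\rho$ and $1-\mu_t\le c_0\omega$. Summing the recursion for the increments therefore gives
\[
p_t=p_{T'}(1+O(c_0)),\qquad p_t-p_{t-1}=i\omega p_{T'}(1+O(c_0))\qquad(T'\le t\le T).
\]
From time $T$ on, all outputs lie on the ray from $p_T$ in the direction $p_T-p_{T-1}$. This direction is almost perpendicular to $p_T$, so their moduli are at least $(1-O(c_0))\rho$. The total variation of the response is finite. For Nesterov's schedule, \eqref{eq:prod} bounds the distance travelled after time $T$ by $CT\omega\rho\le C\rho$. Thus (A3) holds strictly with $r=\rho/2$ and a finite $R$, and $R\le Cr$ for Nesterov's schedule.

\paragraph{Upper bound on $E_{st}$.}
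Extend $\omega_t$ as a constant before $t_0+1$ and after $T'$. Then $1/\omega_t$ is $1$-Lipschitz in $t$. The estimates above give, for all $j$,
\begin{equation}\label{eq:reg}
|\gamma_j|\le2a,\qquad|\gamma_{j+1}-\gamma_j|\le Ca\omega_j,\qquad|y_{j+1}-y_j|\le C\eta a/\omega_j .
\end{equation}
These also hold around the seed times, where the left sides are $O(n^{-9})$ and the right sides exceed $n^{-2}$.

It follows that $|\gamma_j-\gamma_t|\le Ca\omega_j|j-t|$ for all $j,t$. Indeed, if $\omega_j|j-t|\le\frac12$, all intermediate frequencies are at most $2\omega_j$ and we sum the second bound in \eqref{eq:reg}. Otherwise we use the first bound. By \eqref{eq:first}, \eqref{eq:reg} and $\omega_j^2\le\eta$, the first two terms of $E_{st}$ are at most $C\eta a^2(s-t)^2$.

For the third term, let $t_0+2\le t<T$ and $s\ge t_0+2$. Then $\gamma_t$ is a positive multiple of $p_t(1+O(c_0))$, and both $y_s$ and $y_s-\gamma_s$ equal $p_s(1+O(c_0))$. Also $|p_{j+1}-p_j|\le(1+O(c_0))\omega_j|p_j|$ for all $j>t_0$.
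\begin{itemize}
\item If $\omega_t|s-t|\le\frac1{10}$, then $|p_s-p_t|\le\frac15|p_t|$, and so $\ip{\gamma_t}{y_s-\gamma_s}>0$. The case $s=t$ proves (A1), with strict inequality for $t_0+2\le t<T$.
\item Otherwise $1/\omega_j\le11|s-t|$ for all $j$ between $s$ and $t$. By \eqref{eq:omega} and \eqref{eq:reg}, $|y_s|\le C\eta a(s-t)^2$. The third term is then at most $C\eta a^2(s-t)^2$.
\end{itemize}
In the remaining cases with $s\le2T$, the third term is zero or at most $Cn^{-9}\le\eta a^2$, because $|y_s|\le C\eta aKT\le C$. We conclude that
\begin{equation}\label{eq:Ebound}
E_{st}\le C\eta a^2(s-t)^2=\frac{Cc_2^2(s-t)^2}{\eta Kt_0^3}\qquad(s\ne t,\ \ s,t\le2T).
\end{equation}
Moreover $E_{st}=0$ if $s,t<t_0$.

\paragraph{Lower bound on $B_{st}$.}
Let $P_t=\sum_{j\le t}\prod_{i=j+1}^t\mu_i$. For constant momentum $P_t$ has order $\min(t+1,1/(1-\beta))$. For Nesterov's schedule it has order $t+1$, by \eqref{eq:prod}. So $P_t\le CK$ for $t\le2T$, and $P_t\ge cK$ for $t\ge t_0/2-1$.

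Since $|U'|\le\kappa$, each step of the clock before time $2T$ is at most $C\eta\kappa K=Cc_1/t_0$, with $C$ independent of $c_1$. Fix $c_1$ so that $u_{2T}\le\frac12$. Then $|U'(u_t)|\ge\kappa/2$ up to time $2T$. Every step up to that time is at least $\eta\kappa/4$, and those with $t\ge t_0/2-1$ are at least $c/t_0$.

Let $s\ne t$ and $s,t\le2T$. Since $t_0\le\sqrt n\log n+1$, we get $B_{st}\ge\eta^2\kappa^3/32\ge ct_0^{-6}\ge8n^{-5}$. If also $\max(s,t)\ge t_0$, at least half of the steps between $s$ and $t$ have length at least $c/t_0$, and so
\[
B_{st}\ge\frac{c\kappa(s-t)^2}{t_0^2}\ge\frac{c(s-t)^2}{\eta Kt_0^3}.
\]
By \eqref{eq:Ebound}, $E_{st}\le\frac14B_{st}$ for all these pairs when $c_2$ is small.

\paragraph{Late times.}
If $s<T$ and $t>2T$, then $E_{st}=E_{s,2T}$ and $B_{st}\ge B_{s,2T}$. Now let $t<T$ and $s>2T$. From the definition of $E$ and the convexity of $U$,
\begin{align*}
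E_{st}&\le E_{2T,t}+6a\,|y_s-y_{2T}|,\\
B_{st}&\ge B_{2T,t}+\big(U'(u_{2T})-U'(u_t)\big)(u_s-u_{2T})\ge B_{2T,t}+c\kappa(u_s-u_{2T}).
\end{align*}
At time $2T$ the amplifier has speed at most $C\eta aK$ and the clock has speed at least $c/t_0$. Afterwards both velocities are multiplied by the same momenta, and only the clock receives further pushes, all of them forward. Hence $|y_s-y_{2T}|\le C\eta aKt_0(u_s-u_{2T})$. Since $\eta a^2Kt_0\le c_2^2\kappa/c_1$, a small $c_2$ again gives $E_{st}\le\frac14B_{st}$.

So (A2) holds for all required pairs, with a margin of at least $n^{-5}$. Together with \eqref{eq:rho}, this proves the lemma for HB and NAG.

For ADAM the clock estimates hold as written, since its increments are at least half of the linear ones. The allowed changes of $y$ have total variation at most $\kappa/\xi$ times that of $y$. As $\xi\to\infty$ they change $y_t$ and $E_{st}$ by amounts that tend to zero uniformly in $s,t$. Conditions (A2) and (A3) have a positive margin, and (A1) consists of finitely many strict inequalities and trivial ones. So all three persist for large $\xi$.
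\end{proof}

\subsection{Proving the bounds for accelerated methods (Proofs of Theorems \ref{thm:nesterov} and \ref{thm:tuning})}\label{sec:last}

\begin{proof}[Proof of Theorem \ref{thm:nesterov}]
For Nesterov's schedule $K\ge t_0/3$. Lemma \ref{lem:slow} therefore gives an amplifier with $r\ge c$, $R\le Cr$, $\kappa\ge c/\log^2n$ and $T\le C\alpha^{-1/2}\log n$. Lemma \ref{lem:lift} proves (a), (b), the claims on the dimension and the training loss, and the lower bound on $\Risk_n$.

For the upper bound let $\alpha=1$, and let $\bar x_t,\bar p_t$ be the run of NAG on $F$ itself. We use Nesterov's rate \cite{nesterov,su}: for a convex $F$ with $1$-Lipschitz gradient, $F(\bar p_t)-F(x_*)\le2\norm{x_*}^2/(t+1)^2$ for $t\ge1$.

The points $\bar x_t$ do not depend on $S$, so $\E\norm{\nabla F_S(\bar x_t)-\nabla F(\bar x_t)}^2\le1/n$. The map $x\mapsto x-\nabla F_S(x)$ is $1$-Lipschitz. Hence $d_t=(\E\norm{p_t-\bar p_t}^2)^{1/2}$ satisfies $d_{t+1}\le2d_t+d_{t-1}+n^{-1/2}$, which gives $d_t\le3^tn^{-1/2}$. By smoothness and the inequality $\norm{\nabla F}^2\le2(F-F(x_*))$,
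\[
\E F(p_t)-F(x_*)\le2\big(F(\bar p_t)-F(x_*)\big)+d_t^2\le\frac4{(t+1)^2}+\frac{9^t}n .
\]
Taking $t=\lfloor\frac12\log_9n\rfloor$ gives $\Risk_n\le C/\log^2n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tuning}]
Take $C_0\ge1$ from Lemma \ref{lem:slow}.

(a) Here $\eta=h(1-\beta)\ge1/n$. For ADAM we may assume that $\xi$ is as large as we like. To see this, let $J:\R^d\to\R^{dk}$ be the isometry that repeats each coordinate $k$ times and divides by $\sqrt k$. If $\ell$ defines a problem, so does $\ell(J^\top x,z)$. The run of ADAM with parameters $(\alpha,\xi)$ on the new problem is the image under $J$ of the run with parameters $(\alpha\sqrt k,\xi\sqrt k)$ on the old one. These two pairs have the same $\eta$.

Now Lemma \ref{lem:slow} applies. By \eqref{eq:K}, $K/t_0\ge c/\log n$, so $r^2\ge c/\log^3n$. Lemma \ref{lem:lift} gives the claim.

(b) Use the loss $U$ for every example, with $\kappa=1/(2C_0t)$. Each step moves the outputs forward by at most $h\kappa$. So all outputs up to time $t$ are at most $\frac12$, and their excess risk is at least $\kappa/8=1/(16C_0t)$.
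\end{proof}

\end{document}
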